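# Convergence and failure of the inverse-damped BFGS update in regularized SQP

Claude

*Autonomous unpublished manuscript*

**Abstract:** The factorization-free method of Arreckx and Orban applies Powell's damping to the *inverse* BFGS approximation, and its analysis assumes uniform bounds on the resulting matrices. We ask whether the update makes that assumption unnecessary in the inner iteration, which minimizes a fixed augmented Lagrangian.

It does if the constraints are affine, the objective is convex with Lipschitz gradient, and the augmented Lagrangian is bounded below. With Wolfe steps, inexact solves, a fixed initial matrix and any memory, a subsequence of the gradients tends to zero. For strongly convex objectives, and either limited memory or exact solves, convergence is R-linear at a rate independent of the constraints and of the penalty parameter. With full memory, exact solves and the usual smoothness and unit-step conditions, it is superlinear.

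Without convexity, the assumption cannot be dropped. For every memory and every damping threshold below 1/2, exact solves and exact linesearches can lead to a nonstationary limit from an open set of starting points. With exact solves and backtracking, a strictly convex augmented Lagrangian of a quadratic program is minimized from all initial points and matrices if and only if the objective is convex. For limited memory and Wolfe steps, a change of secant vector excludes nonstationary limits on every continuously differentiable problem.

**Keywords:** Sequential quadratic programming, augmented Lagrangian, damped BFGS, limited-memory BFGS, space dilation

## 1 Introduction

We are concerned with the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\ c(x)=0, \tag{1}$$

where $f$ and $c$ are continuously differentiable. Let $L(x,y):=f(x)-c(x)^Ty$ and let $J$ be the Jacobian of $c$. Global convergence of the regularized sequential quadratic programming (SQP) method of Arreckx and Orban [3] rests on an inner iteration that minimizes

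$$\phi(x):=L(x,y)+\tfrac12\delta^{-1}\|c(x)\|^2 \tag{2}$$

for given $y$ and $\delta>0$. After elimination of the dual step, its search directions solve, possibly inexactly,

$$\big(H_k+\delta^{-1}J(x_k)^TJ(x_k)\big)d=-\nabla\phi(x_k), \tag{3}$$

where $H_k$ approximates $\nabla^2_{xx}L$. The factorization-free implementation needs products with $B_k:=H_k^{-1}$. It therefore maintains a limited-memory BFGS approximation in inverse form, and keeps it positive definite by exchanging the roles of the step and the gradient difference in Powell's damping rule [18]. We call this device *inverse damping*.

The convergence theorems for the inner iteration assume that either $H_k$ or the matrix of (3) is uniformly bounded and uniformly positive definite [3, Assumptions 4.2 and 4.3]. It is not evident that the update has this property, even on strongly convex problems. Each stored pair is computed from the current matrix, so information survives after the pair that carried it has been discarded, and the usual bound on a limited-memory matrix [14] does not apply. Our question is the following.

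*Does the inner iteration converge with its own update, without any assumption on the matrices?*

The answer depends on convexity. We show that an active damping step is a perturbed space dilation in the sense of Shor [19]. Repeated dilations contract $\det B_k$ geometrically. On convex problems that contraction is incompatible with stagnation, whereas on nonconvex problems it can cause stagnation. Our results, all for a fixed initial matrix $B_0$, are as follows.

- If $c$ is affine, $f$ is convex with Lipschitz gradient and $\phi$ is bounded below, Wolfe steps give $\liminf\|\nabla\phi(x_k)\|=0$ for every memory. Solves may be inexact, and only the first termination test of [3] is needed (Theorem 1).
- On quadratic programs with strictly convex $\phi$, exact solves with backtracking succeed for all $x_0$ and $B_0$ if and only if $f$ is convex (Theorem 2).
- Exact linesearches do not remove the difficulty. If the damping threshold is below $1/2$, $B_0=\gamma I$, and $\gamma$ and $\delta/\gamma$ are small, the iteration fails from an open set of starting points when minimizing $\cos z$ subject to $u=0$ (Theorem 3).
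- If the secant vector is the change in $\nabla\phi$, the memory is finite and the steps satisfy the Wolfe conditions, then the iterates cannot converge to a nonstationary point (Theorem 4).
- If $c$ is affine and $f$ is strongly convex with Lipschitz gradient, the rate is R-linear uniformly in $c$ and $\delta$, provided the memory is finite or the solves are exact. With full memory and exact solves it is superlinear under standard conditions (Theorems 5 and 6).

### Related work

Powell [17] proves global convergence of the undamped BFGS method on convex functions by comparing a trace with a determinant. Byrd and Nocedal [5] derive a self-correction property under strong convexity, and we use their potential function in Section 5. Griewank [11] treats full-memory partitioned updates for sums of convex functions, with inexact directions and a different damping. Liu and Nocedal [14] treat undamped limited-memory updates on strongly convex functions. Damping of the gradient difference is studied in [1, 2].

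Inverse damping also appears in the work of Goldfarb, Ren and Bahamou [10]. Their convergence proof adds a second damping step and a skipping rule, which together force the matrices to be bounded. Other safeguards for nonconvex problems shift the secant vector [13] or select pairs cautiously [15]. We know of no earlier convergence theorem for inverse damping alone that does not assume bounds on the matrices.

Examples of failure of undamped BFGS-type methods on specially constructed nonconvex functions are given in [6, 9, 16]. Asl and Overton [4] show that scaled memoryless BFGS can converge to a nonoptimal point of a nonsmooth convex function. In Theorem 3, the function $\phi$ can be a strictly convex quadratic, and the failure is caused by the safeguard itself.

Playing the volume change of a dilation against the growth of a matrix norm is an idea of Shor [19]. Guo and Lewis [12] compare the BFGS and Shor updates.

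### Notation

Norms are Euclidean or spectral, and $X\preceq Y$ means that $Y-X$ is positive semidefinite. The index $k$ counts inner iterations, and $y$ and $\delta$ are fixed. We write $g_k:=\nabla\phi(x_k)$, $M_k:=\delta^{-1}J(x_k)^TJ(x_k)$ and $N_k:=H_k+M_k$. When $c$ is affine, $M_k$ is a constant matrix $M$. We drop the index when only one iteration is involved. The letter $C$ denotes positive constants independent of $k$.

Section 2 collects properties of the update, and Section 3 states the algorithm. Section 4 treats global convergence and its failure. Rates are derived in Section 5, and Section 6 discusses the scope of the results.

## 2 Inverse damping and space dilation

A pair $(q,t)$ with $q^Tt>0$ defines the BFGS map

$$\Phi(X):=\Big(I-\frac{qt^T}{q^Tt}\Big)X\Big(I-\frac{tq^T}{q^Tt}\Big)+\frac{qq^T}{q^Tt}. \tag{4}$$

If $X\succ0$ and $Y=X^{-1}$, it is standard [8] that $\Phi(X)\succ0$ and

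$$\Phi(X)t=q,\qquad \Phi(X)^{-1}=Y-\frac{Yqq^TY}{q^TYq}+\frac{tt^T}{q^Tt},\qquad \det\Phi(X)=\frac{q^TYq}{q^Tt}\det X. \tag{5}$$

Fix a threshold $\eta\in(0,1)$, a memory $\ell\in\{1,2,\dots,\infty\}$ and $B_0\succ0$. The experiments in [3] use $\eta=0.2$ and $\ell=6$. Given a step $s_k\ne0$ and a secant vector $t_k\neq0$, let

$$a_k:=t_k^TB_kt_k,\qquad b_k:=s_k^Tt_k,\qquad h_k:=s_k^TH_ks_k,\qquad \beta_k:=\max(b_k,\eta a_k).$$

Inverse damping [3, Section 6] replaces $s_k$ by

$$q_k:=\theta_ks_k+(1-\theta_k)B_kt_k,\qquad \theta_k:=\begin{cases}1&\text{if } b_k\ge\eta a_k,\\ (1-\eta)a_k/(a_k-b_k)&\text{otherwise,}\end{cases} \tag{6}$$

so that $q_k^Tt_k=\beta_k>0$. In the second case $0<\theta_k<1$, and we call the step *damped*. With $\Phi_k$ the map defined by $(q_k,t_k)$, the next matrix is

$$B_{k+1}:=\Phi_k\circ\Phi_{k-1}\circ\dots\circ\Phi_{\max(0,k+1-\ell)}(B_0). \tag{7}$$

The analysis is based on the two quantities

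$$\tau_k:=\|t_k\|^2/\beta_k,\qquad m_k:=q_k^TH_kq_k/\beta_k .$$

If $t_k=0$, we let $\Phi_k$ be the identity and set $\tau_k=0$, $m_k=1$ and $t_kt_k^T/\beta_k=0$.

**Lemma 1** *If $t\ne0$, then*

$$m\le\eta+h/\beta\qquad\text{and}\qquad s^THq\ge(m-\eta)\beta+\eta b. \tag{8}$$

*If the step is damped, $m\ge\eta$. If $b>0$, then*

$$\theta\ge1-\eta\qquad\text{and}\qquad b/\beta\le\min\big(1,\ h/(\eta b)\big). \tag{9}$$

**Proof.** If the step is not damped, then $q=s$, $\beta=b$ and $m=h/b$, which gives (8). Otherwise, let $v:=\theta(s-(b/a)Bt)$. Then $t^Tv=0$, and the identity $\theta(a-b)=(1-\eta)a$ gives $q=\eta Bt+v$. Moreover,

$$v^THv=\theta^2(h-b^2/a)\le h,\qquad s^THv=\theta(h-b^2/a)\ge v^THv .$$

Because $\beta=\eta a$, we obtain $m=\eta+v^THv/\beta$ and $s^THq=\eta b+s^THv$. This proves (8) and $m\ge\eta$. The bound on $\theta$ is immediate. The bound on $b/\beta$ follows from $\beta\ge b$, $\beta\geq\eta a$ and the Cauchy–Schwarz inequality $b^2\le ah$. □

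Substituting $q=\eta Bt+v$ into (4) shows that, in a damped step,

$$\Phi(B)=B-(1-\eta)\frac{Btt^TB}{t^TBt}+\frac{vt^TB+Btv^T}{a}+\frac{1+\eta}{\eta^2}\,\frac{vv^T}{a}. \tag{10}$$

The first two terms are exactly the update of Shor's r-algorithm [19] with dilation coefficient $\eta^{-1/2}$. After congruence by $H^{1/2}$, the others are $O(\sqrt{h/a})$ as $h/a\to0$. Inverse damping thus passes from BFGS to space dilation when $B$ is too large.

The next lemma bounds the effect of discarding pairs.

**Lemma 2** *For every $\ell$ and $k$,*

$$H_k\preceq H_0+\sum_{\max(0,k-\ell)\le j<k}t_jt_j^T/\beta_j, \tag{11}$$

$$\det B_k\le\det B_0\prod_{0\le j<k}m_j\prod_{0\le j<k-\ell}(1+\|B_0\|\tau_j). \tag{12}$$

**Proof.** Repeated use of (5) gives (11). If $k<\ell$, then $B_{k+1}=\Phi_k(B_k)$ and $\det B_{k+1}=m_k\det B_k$.

Otherwise, let $j:=k-\ell$ and $\Theta:=\Phi_k\circ\dots\circ\Phi_{j+1}$, so that

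$$B_{k+1}=\Theta(B_0),\qquad \Phi_k(B_k)=\Theta(\Phi_j(B_0)).$$

By (4), $\Theta(X)=Z^TXZ+P$ for some $Z$ and some $P\succeq0$. Let $B':=(H_0+t_jt_j^T/\beta_j)^{-1}$. Then $B_0-B'$ is positive semidefinite of rank at most one, and $B_0\preceq(1+\|B_0\|\tau_j)B'$. Both properties carry over to $\Theta(B_0)$ and $\Theta(B')$. Hence at most one eigenvalue of $\Theta(B')^{-1}\Theta(B_0)$ differs from $1$, and none exceeds $1+\|B_0\|\tau_j$. Since $B'\preceq\Phi_j(B_0)$ by (5),

$$\det B_{k+1}\le(1+\|B_0\|\tau_j)\det\Theta(B')\le(1+\|B_0\|\tau_j)\,m_k\det B_k .$$

Induction gives (12). □

**Lemma 3** *Suppose that $\tau_k\le e_k(1+\|H_k\|)$ for all $k$, where $e_k\geq0$ and either $\sum e_k<\infty$, or $\ell<\infty$ and $e_k\to0$. Then $\{H_k\}$ is bounded and $\limsup m_k\ge1$.*

**Proof.** In the first case, (11) and induction give $1+\|H_k\|\le(1+\|H_0\|)\prod_{j<k}(1+e_j)$. In the second case, eventually $e_j\le1/(2\ell)$, so that for all large $k$,

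$$\|H_k\|\le\|H_0\|+\tfrac12\big(1+\max_{j<k}\|H_j\|\big).$$

In both cases $\{H_k\}$ is bounded, and therefore $\tau_k\to0$. If $\limsup m_k<1$, then (12) gives $\det B_k\to0$. This contradicts $\det B_k\ge\|H_k\|^{-n}$. □

## 3 Main algorithm

Algorithm 1 is the quasi-Newton inner iteration of [3] between two changes of $\delta$, with weaker requirements on the direction and the steplength.

**Algorithm 1** Inner iteration with inverse damping

1. Choose $x_0$, $B_0\succ0$, $\nu\in(0,1]$, $c_1\in(0,\frac12)$ and $c_2\in(c_1,1)$. Set $k=0$.
2. If $g_k=0$, stop. Otherwise find $d_k$ such that
$$-g_k^Td_k-\tfrac12d_k^TN_kd_k\ge\tfrac12\nu\,g_k^TN_k^{-1}g_k. \tag{13}$$
3. Set $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$, where $\alpha_k>0$ satisfies
$$\phi(x_{k+1})\le\phi(x_k)+c_1g_k^Ts_k \tag{14}$$
and, unless $\alpha_k=1$, also
$$g_{k+1}^Ts_k\ge c_2\,g_k^Ts_k. \tag{15}$$
4. Set $t_k=\nabla_xL(x_{k+1},y)-\nabla_xL(x_k,y)$ and define $B_{k+1}$ by (6)–(7). Increase $k$ by one and go to Step 2.

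We assume throughout that the algorithm does not stop. When $c$ is affine, $t_k=\nabla f(x_{k+1})-\nabla f(x_k)$, whichever multiplier is used in Step 4.

The solution of (3) satisfies (13) with $\nu=1$, and we refer to that choice as *exact solves*. With exact solves, the algorithm is invariant under a change of variables $x=Sx'$ if $B_0$ is replaced by $S^{-1}B_0S^{-T}$.

Condition (13) also covers the LSMR directions of [3]. They have the form $d=B(J^T\Delta\bar y-g)$, and with $r:=Jd+\delta\Delta\bar y$, expansion gives

$$-2g^Td-d^TNd=d^THd+\delta\|\Delta\bar y\|^2-\delta^{-1}\|r\|^2 .$$

Termination Test 1 of [3], with its parameter at least $\nu$, makes the right-hand side at least $\nu g^TBg$. Since $B\succeq N^{-1}$, it implies (13).

Step 3 admits every Wolfe steplength. By *backtracking* we mean taking the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ that satisfies (14). Step 3 admits backtracking in two cases.

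- Let $\phi$ be a strictly convex quadratic. Rejection of $2\alpha$ gives $\alpha\,d^T\nabla^2\phi\,d>(1-c_1)|g^Td|$, which implies (15).
- Let $c$ be affine and let $f$ be $\mu$-strongly convex with $L_f$-Lipschitz gradient. Rejection of $2\alpha$ gives $\alpha(L_f\|d\|^2+d^TMd)>(1-c_1)|g^Td|$, which implies (15) for $c_2\ge1-(1-c_1)\mu/L_f$.

Let $D_k:=-g_k^Ts_k>0$. Condition (13) implies $d^TNd\le-2g^Td$ and $-g^Td\ge\nu\|g\|^2/(2\|N\|)$. Therefore

$$h_k+s_k^TM_ks_k\le2\alpha_kD_k,\qquad \alpha_k\le\frac{2(\|H_k\|+\|M_k\|)}{\nu\|g_k\|^2}\,D_k. \tag{16}$$

If $\{\phi(x_k)\}$ is bounded below, (14) gives $\sum D_k<\infty$.

## 4 Global convergence

We consider in turn convex objectives, nonconvex objectives, and a modification of the secant vector.

### 4.1 Convex objectives

**Assumption 4.1** *The map $c$ is affine, $f$ is convex with $L_f$-Lipschitz gradient on $\mathbb R^n$, and $\phi$ is bounded below.*

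No condition is placed on the rank of $J$. Assumption 4.1 implies the cocoercivity inequality $\|t_k\|^2\le L_fb_k$.

**Theorem 1 (Convex objective, inexact solves)** *Under Assumption 4.1, for every $\eta$, $\ell$, $x_0$ and $B_0$, Algorithm 1 satisfies $\liminf\|g_k\|=0$. If $\phi$ has bounded level sets, then $\phi(x_k)\to\min\phi$.*

**Proof.** Suppose that $\inf\|g_k\|>0$. By (16),

$$\alpha_k\le CD_k(1+\|H_k\|). \tag{17}$$

Let $\bar\alpha:=(1-c_2)/4$. If $\alpha_k\le\bar\alpha$, then (15) holds and reads $b_k+s_k^TMs_k\ge4\bar\alpha D_k$. By (16), $s_k^TMs_k\le2\bar\alpha D_k$, so $b_k\ge2\bar\alpha D_k>0$. Using (16) again,

$$h_k/b_k\le\alpha_k/\bar\alpha\qquad\text{whenever }\alpha_k\le\bar\alpha. \tag{18}$$

For those $k$, cocoercivity and (9) give $\tau_k\le L_fb_k/\beta_k\le L_f\alpha_k/(\eta\bar\alpha)$. The resulting bound on $\tau_k$ also holds when $\alpha_k>\bar\alpha$, because $\tau_k\le L_f$ always.

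By (17), Lemma 3 applies with the summable sequence $e_k=CD_k$. Thus $\{H_k\}$ is bounded and $\limsup m_k\ge1$. But now (17) gives $\alpha_k\to0$, and (8) and (18) give $\limsup m_k\le\eta<1$. This contradiction proves the first claim. The second follows from convexity of $\phi$ and monotonicity of $\{\phi(x_k)\}$. □

In particular, the gradient test in the inner loop of [3] is met after finitely many iterations.

### 4.2 Nonconvex objectives

Damping is intended for steps with $b_k\le0$. Such a step always gives $t_k^TB_{k+1}t_k=\eta\,t_k^TB_kt_k$, so the model responds to negative curvature by becoming *more* curved. We first consider a linesearch based on (14) alone, as in the implementation of [3].

**Theorem 2 (Quadratic programs, backtracking)** *Let $f$ be quadratic with Hessian $A$, let $c$ be affine, and suppose that $K:=A+M\succ0$. Fix any $\eta$ and $\ell$. Algorithm 1 with exact solves and backtracking converges to the minimizer $\bar x$ of $\phi$ for all $x_0$ and all $B_0\succ0$ if and only if $A\succeq0$.*

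**Proof.** Sufficiency follows from Theorem 1. If $A\not\succeq0$, there are $p\ne0$ and $\kappa>0$ with $Ap=-\kappa Kp$, and then $Mp=(1+\kappa)Kp$. Take $x_0=\bar x+p$ and $B_0=K^{-1}$. We claim that

$$x_k=\bar x+\xi_kp,\qquad B_kKp=\eta^kp,\qquad \xi_k:=\prod_{j<k}\Big(1-\frac1{\eta^{-j}+1+\kappa}\Big).$$

If this holds at $k$, then $d_k=-\xi_kp/(\eta^{-k}+1+\kappa)$. The unit step stops short of the minimizer along the line, so it satisfies (14). Next, $t_k=-\kappa Ks_k$, so $b_k<0$ and $B_kt_k$ is parallel to $s_k$. Hence $v=0$ in the proof of Lemma 1, and $B_{k+1}t_k=q_k=\eta B_kt_k$. This proves the claim. Since $\sum\eta^j<\infty$, the limit of $\xi_k$ is positive. □

On the same line, Powell's original rule gives $H_kp=\eta^kKp$, and the iterates converge to $\bar x$. This failure is therefore due to the transposition of the rule.

An exact linesearch would resolve the last example in one step. We now show that it can fail as well, and from an open set of starting points. Write $x=(u,z)\in\mathbb R^2$, take $y=0$, and consider

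$$f(x)=\psi(z),\qquad c(x)=\big(u,\ \sqrt{\zeta\delta}\,z\big),\qquad\zeta\ge0, \tag{19}$$

where the second constraint is omitted if $\zeta=0$. Then $\phi(x)=u^2/(2\delta)+\chi(z)$ with $\chi(z):=\psi(z)+\frac12\zeta z^2$.

**Assumption 4.2** *The function $\psi$ is twice continuously differentiable, $\chi$ is bounded below, and $\mathcal I$ is a compact interval of positive length on which $\psi''<0$ and $\chi'\ne0$.*

One instance is $\psi=\cos$, $\zeta=0$, $\mathcal I=[\pi/6,\pi/3]$. Another is $\psi(z)=-z^2/2$, $\zeta=2$, $\mathcal I=[1,2]$, for which $\phi$ is a strictly convex quadratic.

**Theorem 3 (Failure with exact linesearches)** *Let Assumption 4.2 hold and let $\eta<\frac12$. There are $\Omega,\bar\gamma,\bar\epsilon>0$ with the following property. Let $\ell$ be arbitrary, $B_0=\gamma I$ with $0<\gamma\le\bar\gamma$, and $0<\delta\le\bar\epsilon\gamma$. Let $z_0$ lie in the middle half of $\mathcal I$ and*

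$$\Omega\sqrt{\gamma\delta}<|u_0/\chi'(z_0)|<2\Omega\sqrt{\gamma\delta}.$$

*Apply Algorithm 1 to (19) with exact solves and with $\alpha_k$ a global minimizer of $\phi$ along the search ray. Then every step satisfies (14) and (15), and $x_k\to(0,z_\infty)$ with $z_\infty\in\mathcal I$. In particular, the limit is not stationary for $\phi$.*

**Proof.** Replace $u$ by $\sqrt\delta\,u$. In the new variables,

$$\phi=\tfrac12u^2+\chi(z),\qquad M=\operatorname{diag}(1,\zeta),\qquad H_0=\operatorname{diag}(\delta/\gamma,1/\gamma).$$

Let $(w_k,\lambda_k)$ be the second column of $B_k$, and let $\xi_k:=u_k/\chi'(z_k)$ be the ratio of the components of $g_k$. Initially $w_0=0$, $\lambda_0=\gamma$ and $\Omega\sqrt\gamma<|\xi_0|<2\Omega\sqrt\gamma$.

Because $\eta<\frac12$, we may fix $\varepsilon\in(0,\frac12)$ such that

$$r:=\frac{\eta(1+\varepsilon)}{(1-\eta)(1-\varepsilon)}<1 .$$

Set $\Omega^2:=64/(1-r)$, $E_j:=|\xi_0|r^{(j-1)/2}$ and $\bar\kappa:=\max_{\mathcal I}|\psi''|$. We take $\bar\gamma$ and $\bar\epsilon$ small enough that $\bar\kappa\gamma\le\frac13$, $|u_0|\le1$, $\zeta\gamma\le\varepsilon/5$ and $\delta/\gamma\le\varepsilon/5$. They are reduced further below, independently of $k$ and $\ell$.

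We prove by induction that, for all $j$,

$$z_{j+1}\in\mathcal I,\qquad z_{j+1}\ne z_j,\qquad \sigma_j:=-\frac{\xi_j\xi_{j+1}}{\lambda_j}\in\big[(1-\eta)(1-\varepsilon),\,1+\varepsilon\big]. \tag{20}$$

Let $k\ge0$ and assume (20) for all $j<k$.

*The matrix.* For $j<k$, we have $t_j=(0,-\kappa_j(z_{j+1}-z_j))$ with $0<\kappa_j\le\bar\kappa$. Thus $b_j<0$, the step is damped, and $\lambda_{j+1}=\eta\lambda_j$. Also, $t_jt_j^T/\beta_j=\operatorname{diag}(0,1/\lambda_{j+1})$. By (11) and positive definiteness, the entries of $H_k$ satisfy

$$0<H_{11}\le\delta/\gamma,\qquad 1\le\lambda_kH_{22}\le1/(1-\eta)<2. \tag{21}$$

The identity $H_kB_k=I$ gives $H_{12}w_k+H_{22}\lambda_k=1$. Together with $H_{12}^2\le H_{11}H_{22}$, this yields

$$|H_{12}w_k|\le1,\qquad H_{12}^2\le2\delta/(\gamma^2\eta^k). \tag{22}$$

*The gradient ratios.* For indices at most $k$, (20) gives

$$\frac{\xi_{j+2}}{\xi_j}=\frac{\eta\sigma_{j+1}}{\sigma_j}\in(0,r],\qquad |\xi_1|\le\frac{2\gamma}{|\xi_0|}\le\frac{2|\xi_0|}{\Omega^2},\qquad \frac{\lambda_{j+1}}{|\xi_{j+1}|}=\frac{\eta|\xi_j|}{\sigma_j}\le r|\xi_j|.$$

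Since also $\lambda_0/|\xi_0|\le|\xi_0|$, it follows that

$$\max\big(|\xi_j|,\ \lambda_j/|\xi_j|\big)\le E_j\qquad(j\le k). \tag{23}$$

*The off-diagonal entry.* For $j<k$, exactness of the linesearch makes $s_j$ parallel to $(1,-\xi_{j+1})$. By (6), $\theta_j=(1-\eta)\kappa_j\lambda_j/(1+\kappa_j\lambda_j)$. The first component of $B_{j+1}t_j=q_j$ therefore reads

$$w_{j+1}=(1-\theta_j)w_j+\frac{\theta_j}{\kappa_j\xi_{j+1}}=(1-\theta_j)w_j-\pi_j\xi_j,\qquad \pi_j:=\frac{1-\eta}{\sigma_j(1+\kappa_j\lambda_j)}\in[\tfrac14,2].$$

Since $\sum\theta_j\le\bar\kappa\gamma\le\frac13$, every product of the factors $1-\theta_j$ lies in $[\frac12,1]$. All $\xi_j$ with even index have the same sign. Hence, if $k\ge1$,

$$|w_k|\ge\frac{|\xi_0|}8-2\sum_{j<k,\ j\text{ odd}}|\xi_j|\ge\frac{|\xi_0|}8-\frac{4|\xi_0|}{\Omega^2(1-r)}=\frac{|\xi_0|}{16}.$$

Choose $k_1\ge1$ with $16r^{(k_1-1)/2}\le\varepsilon/5$. If $k\ge k_1$, the first inequality of (22) gives

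$$|H_{12}|E_k\le\varepsilon/5. \tag{24}$$

If $k<k_1$, the second gives $H_{12}^2E_k^2\le8\Omega^2\bar\epsilon/(r\eta^{k_1})$. Thus (24) holds in that case too when $\bar\epsilon$ is small enough.

*The next step.* The direction $d_k=-N_k^{-1}g_k$ is parallel to $(1,\sigma\lambda_k/\xi_k)$, where

$$\sigma:=\frac{1+H_{11}-H_{12}\xi_k}{\lambda_kH_{22}+\zeta\lambda_k-H_{12}\lambda_k/\xi_k}.$$

By (21), (23) and (24), the numerator lies in $[1-\varepsilon/5,\,1+2\varepsilon/5]$ and the denominator in $[1-\varepsilon/5,\,(1+2\varepsilon/5)/(1-\eta)]$. So $\sigma$ belongs to the interval in (20), and both components of $d_k$ are nonzero. In particular $\phi$ is coercive along the ray, $\alpha_k>0$ exists, and $z_{k+1}\ne z_k$.

Because $\phi$ decreases, $|u_j|\le U$ for $j\le k+1$, where $U^2:=1+2(\max_{\mathcal I}\chi-\inf\chi)$. By (23),

$$\sum_{j\le k}|z_{j+1}-z_j|\le4U\sum_{j\ge0}E_j\le\frac{8U\Omega\sqrt\gamma}{\sqrt r(1-\sqrt r)}. \tag{25}$$

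For $\bar\gamma$ small, this is less than a quarter of the length of $\mathcal I$, so $z_{k+1}\in\mathcal I$. Finally, $g_{k+1}^Td_k=0$ gives $\sigma_k=\sigma$. The induction is complete.

By (25), $z_k$ converges in $\mathcal I$. By (23), $u_k=\xi_k\chi'(z_k)\to0$. Exact steps satisfy (15). Along the $k$-th step, the second derivative of $\phi$ with respect to $u$ is $1+\xi_{k+1}^2\chi''(z)=1+O(\gamma)$, uniformly in $k$. The decrease in $\phi$ is therefore $(\frac12+O(\gamma))D_k$, which gives (14) for $\bar\gamma$ small. □

The inner loop of [3] stops, or reduces $\delta$, only when $\|\nabla\phi\|$ falls below a fixed fraction of $\|\nabla_xL(x_0,y)\|$ plus a tolerance. When $\zeta=0$, (25) gives $\|g_k\|\ge(1-O(\sqrt\gamma))\|\nabla_xL(x_0,0)\|$ for all $k$. For small $\gamma$ and a small tolerance, that loop never ends.

The failure is caused by the damping. If pairs with $b_k\le0$ were skipped, $H_k$ would equal $H_0$ as long as $z_k$ remained in $\mathcal I$, and the analysis of [3] would exclude such a limit.

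### 4.3 A modified secant vector

In Theorem 3, the penalty term supplies the curvature required by (15), but that curvature is absent from $t_k$. This suggests using the same function in the linesearch and in the update. Fix $\rho\ge0$ and let $\phi_k(x):=\phi(x)+\frac12\rho\|x-x_k\|^2$ be the proximal merit function of [3]. We modify Algorithm 1 in three ways:

- $\rho I$ is added to $M_k$;
- both Wolfe conditions are imposed on $\phi_k$ at every step;
- the secant vector is $t_k:=\nabla\phi_k(x_{k+1})-\nabla\phi_k(x_k)=g_{k+1}-g_k+\rho s_k$.

Approximating the Hessian of the augmented Lagrangian is discussed in [3, Section 6], and a shift by a multiple of $s_k$ is used in [13]. The point of the next result is that, with inverse damping, it holds for $\rho=0$ and without Lipschitz continuity.

**Theorem 4 (General problems, modified secant vector)** *Let $f$ and $c$ be continuously differentiable, let $\ell<\infty$, and suppose that the modified algorithm generates a bounded sequence. If $s_k\to0$, which is automatic when $\rho>0$, then $\liminf\|g_k\|=0$. In particular, if $\{x_k\}$ converges, its limit is stationary for $\phi$. For $\ell=\infty$, the same conclusions hold if also $\sum\|t_k\|^2<\infty$.*

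**Proof.** The matrices $M_k$ are bounded and (16) remains valid. The first Wolfe condition gives $\sum(c_1D_k+\frac12\rho\|s_k\|^2)<\infty$, and the second gives $b_k\ge(1-c_2)D_k$. Since $\nabla\phi$ is uniformly continuous on bounded sets, $s_k\to0$ implies $t_k\to0$.

Suppose that $\inf\|g_k\|>0$, so that (17) holds. By (16) and (17),

$$a_k\ge\frac{b_k^2}{h_k}\ge\frac{(1-c_2)^2D_k}{2\alpha_k}\ge\frac1{C(1+\|H_k\|)}.$$

Hence $\tau_k\le\|t_k\|^2/(\eta a_k)\le C\|t_k\|^2(1+\|H_k\|)$. By Lemma 3, $\{H_k\}$ is bounded and $\limsup m_k\ge1$. Then $\alpha_k\to0$ by (17). But (8) and (16) give $m_k\le\eta+2\alpha_k/(1-c_2)$, a contradiction. □

With no constraints and $\rho=0$, Theorem 4 states that inverse-damped limited-memory BFGS with Wolfe steps cannot converge to a nonstationary point of any continuously differentiable function.

## 5 Rates of convergence

We return to Algorithm 1 and strengthen Assumption 4.1.

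**Assumption 5.1** *The map $c$ is affine, and $f$ is $\mu$-strongly convex with $L_f$-Lipschitz gradient on $\mathbb R^n$.*

The function $\phi$ then has a unique minimizer $\bar x$, and

$$b_k\ge\mu\|s_k\|^2,\qquad\|t_k\|^2\le L_fb_k. \tag{26}$$

The following lemma extends the self-correction property of [5] to inverse damping with any memory. It does not depend on how the steps are generated.

**Lemma 4** *Suppose that (26) holds for all $k$. There are $p,\sigma>0$, $\Lambda\ge\mu$ and $k_0$, depending only on $\mu$, $L_f$, $\eta$, $\ell$, $n$ and $B_0$, such that for every $k\ge k_0$, at least $pk$ indices $j<k$ satisfy*

$$h_j\ge\sigma\|s_j\|^2,\qquad\|H_js_j\|^2\le\Lambda h_j. \tag{27}$$

*If $\ell<\infty$, then also $H_j\preceq\Lambda I$ for all $j$.*

**Proof.** In all cases $\tau_j\le L_f$.

Let $\ell<\infty$. By (11), $H_j\preceq\Lambda I$ with $\Lambda:=\|H_0\|+\ell L_f$, which gives the second inequality of (27). Let $r_j:=h_j/b_j\le\Lambda/\mu$. Lemma 1 gives $m_j\le\eta\exp(r_j/\eta)$ and $\tau_j\le L_fr_j/\eta$. By (12),

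$$\Lambda^{-n}\le\det B_k\le\eta^k\det B_0\,\exp\Big(\frac{1+\|B_0\|L_f}{\eta}\sum_{j<k}r_j\Big).$$

For large $k$, the mean of $r_0,\dots,r_{k-1}$ is therefore at least $2\bar r$, where $\bar r:=\eta\ln(1/\eta)/(4+4\|B_0\|L_f)$. At least a fraction $\bar r\mu/\Lambda$ of the indices then have $r_j\ge\bar r$, and they satisfy (27) with $\sigma=\bar r\mu$.

Let $\ell=\infty$ and $R_j:=\|H_jq_j\|^2/(m_j\beta_j)$. By (5),

$$\operatorname{tr}H_{j+1}=\operatorname{tr}H_j-R_j+\tau_j,\qquad\det H_{j+1}=\det H_j/m_j. \tag{28}$$

For $k\ge\operatorname{tr}H_0/L_f$, both $\operatorname{tr}H_k$ and $\sum_{j<k}R_j$ are at most $2L_fk$. If $m_j\ge1$, (8) gives $\|H_jq_j\|\|s_j\|\ge(m_j-1)\beta_j$, so $R_j\ge\mu(m_j-1)^2/m_j\ge\mu(m_j-2)$. Thus $\sum_{j<k}m_j\le\Gamma k$ with $\Gamma:=2+2L_f/\mu$.

Let $p'$ be the fraction of indices $j<k$ with $m_j\ge\sqrt\eta$. By (28) and concavity of the logarithm,

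$$\frac{\ln\det H_0-n\ln(2L_fk)}k\le\frac1k\sum_{j<k}\ln m_j\le p'\ln\frac\Gamma{p'}+\frac{1-p'}2\ln\eta,$$

where the first term on the right is zero if $p'=0$. The left side tends to zero as $k\to\infty$, and the right side tends to $\frac12\ln\eta<0$ as $p'\to0$. Hence $p'\ge2p$ for large $k$, where $p>0$ depends only on $\Gamma$ and $\eta$.

At most $pk$ indices have $R_j>2L_f/p$. So at least $pk$ indices have both $m_j\ge\sqrt\eta$ and $R_j\le2L_f/p$. For such an index, (8) and (26) give

$$\mu\|s\|^2\le\beta\le\frac h{\sqrt\eta-\eta},\qquad\|Hq\|^2\le\frac{2L_f}p(\eta\beta+h),\qquad\|t\|^2\le L_f\beta .$$

Since $\theta Hs=Hq-(1-\theta)t$ and $\theta\ge1-\eta$, (27) follows. □

**Theorem 5 (Uniform linear rate)** *Let Assumption 5.1 hold, and suppose that $\ell<\infty$ or that the solves are exact. There are $\varrho\in(0,1)$ and $k_0$, independent of $c$, $\delta$, $y$ and $x_0$, such that*

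$$\phi(x_k)-\phi(\bar x)\le\varrho^k\big(\phi(x_0)-\phi(\bar x)\big)\qquad\text{for all }k\ge k_0.$$

**Proof.** Consider an index satisfying (27). Either $\alpha=1$, or (15) and (13) give

$$\alpha(L_f\|d\|^2+d^TMd)\ge(1-c_2)|g^Td|\ge\tfrac12(1-c_2)(\sigma\|d\|^2+d^TMd).$$

In both cases $\alpha\ge\alpha_*:=\frac12(1-c_2)\min(1,\sigma/L_f)$. By (13) and (14), the step decreases $\phi$ by at least $\frac12c_1\alpha_*\nu\,g^TN^{-1}g$.

Strong convexity gives $\phi(x)-\phi(\bar x)\le\frac12g^T(\mu I+M)^{-1}g$. If $\ell<\infty$, then $N\preceq(\Lambda/\mu)(\mu I+M)$. If the solves are exact, then $g=-Hd-Md$, and (27) gives

$$\tfrac12g^T(\mu I+M)^{-1}g\le\|Hd\|^2/\mu+d^TMd\le(\Lambda/\mu)\,d^TNd .$$

In both cases $\phi(x)-\phi(\bar x)\le(\Lambda/\mu)\,g^TN^{-1}g$. The step therefore multiplies $\phi-\phi(\bar x)$ by at most $1-c_1\alpha_*\nu\mu/(2\Lambda)$. The other steps do not increase $\phi$, and Lemma 4 completes the proof. □

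With full memory, the bounds assumed in [3] hold along each run and the damping eventually ceases.

**Theorem 6 (Superlinear rate)** *Let Assumption 5.1 hold, and let $f$ have a Lipschitz continuous Hessian near $\bar x$. Suppose that $\ell=\infty$, that the solves are exact, and that $\alpha_k=1$ whenever that value satisfies (14) and (15). Then $\{H_k\}$ and $\{B_k\}$ are bounded, only finitely many steps are damped, and $x_k\to\bar x$ Q-superlinearly.*

**Proof.** By Theorem 5, $x_k\to\bar x$ R-linearly. Change variables so that $\nabla^2f(\bar x)=I$. Then $\sum\|t_k-s_k\|/\|s_k\|<\infty$. Hence there is a summable sequence $\varepsilon_k\ge0$ such that $\max(\|s_k\|^2,\|t_k\|^2)\le(1+\varepsilon_k)b_k$.

Let $\Psi_k:=\operatorname{tr}H_k-\ln\det H_k\ge n$, $\omega:=b/\beta\in(0,1]$ and $V:=\|Hq-ms\|^2/(m\beta)$. Expanding $V$ and using (8),

$$R=V+\frac{2s^THq}\beta-\frac{m\|s\|^2}\beta\ge V+2m-2\eta(1-\omega)-m(\omega+\varepsilon).$$

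Since $\tau\le\omega+\varepsilon$, (28) gives

$$\Psi_{k+1}-\Psi_k\le-(m-1-\ln m)-(1-\omega)(1+m-2\eta)-V+\varepsilon(1+m).$$

If $\omega<1$, the step is damped and $m\ge\eta$. Moreover, $1+m\le2(m-1-\ln m)+3$ for all $m>0$. Once $\varepsilon_k\le\frac14$, we therefore have

$$\Psi_{k+1}+\tfrac12(m_k-1-\ln m_k)+(1-\eta)(1-\omega_k)+V_k\le\Psi_k+3\varepsilon_k .$$

Thus $\{\Psi_k\}$ is bounded, and so are $\{H_k\}$ and $\{B_k\}$. Summation gives $m_k\to1$, $\omega_k\to1$ and $V_k\to0$.

It follows that $\beta_k/\|s_k\|^2\to1$ and $H_kq_k-s_k=o(\|s_k\|)$. Since $\theta(Hs-t)=Hq-t$ and $\theta\ge1-\eta$, we obtain $H_ks_k-t_k=o(\|s_k\|)$. Then $a_k-b_k=t_k^TB_k(t_k-H_ks_k)=o(b_k)$, so $b_k\ge\eta a_k$ for large $k$.

We conclude with the argument of Dennis and Moré [7]. We have shown that $g_k+\nabla^2\phi(\bar x)d_k=o(\|d_k\|)$. Hence $\|d_k\|$ is of the same order as $\|x_k-\bar x\|$, and $-g_k^Td_k$ is of the same order as $\|d_k\|^2$. Taylor expansion gives

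$$\nabla\phi(x_k+d_k)=o(\|d_k\|),\qquad\phi(x_k+d_k)-\phi(x_k)=\tfrac12g_k^Td_k+o(\|d_k\|^2).$$

The unit step eventually satisfies (14) and (15), and $\|x_{k+1}-\bar x\|=o(\|x_k-\bar x\|)$. □

## 6 Discussion

For convex objectives and affine constraints, inverse damping needs no assumption on the matrices it generates. Theorem 1 covers limited memory, rank-deficient constraints and the inexact solves that make the method of [3] factorization-free. For nonconvex objectives, Theorems 2 and 3 show that keeping each matrix positive definite is not enough, however accurately the linear systems and linesearches are solved. Theorem 4 removes nonstationary limits at the price of counting the penalty curvature in both $H_k$ and $M_k$, and we claim no superlinear rate for that variant.

All of our results concern the inner iteration with $y$ and $\delta$ fixed. They also require the matrix $B_0$ in (7) to be fixed, so implementations that rescale it at every iteration are not covered.

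The failure in Theorem 3 persists under perturbation of the starting point, but its proof uses the fact that $f$ depends on a single variable. We do not know whether it persists on an open set of problems. The factorization-free experiments in [3] report a number of linesearch failures and runs that reach the iteration limit. Deciding whether the mechanism of Section 4.2 contributes to them would require a numerical study.
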